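\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact rates in the weakly dependent strong law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider centered random variables whose covariances are bounded above by a nonincreasing function $\Phi$ of the lag. For every such $\Phi$, a series test characterizes the nondecreasing sequences $b_N$ for which this bound forces the partial sums to be $o(b_N)$ almost surely. When $\Phi$ tends to zero, a second test does the same for strictly stationary sequences. The counterexamples take only the values $\pm1$, provided, in the first case, that $b_N=o(N)$. They come from a random Haar expansion on the dyadic tree.
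\end{abstract}

\maketitle

\section{Introduction and main theorems}

Consider real random variables $X_1,X_2,\ldots$ with mean zero and finite variance, and write $S_N=X_1+\cdots+X_N$. Fix a nonincreasing function $\Phi:\mathbb{N}_0\to[0,1]$ with $\Phi(0)=1$, and a nondecreasing sequence $(b_N)$ of positive numbers. We determine when the hypothesis
\begin{equation}\label{Hyp}
\E X_mX_n\le K\,\Phi(|m-n|)\qquad\text{for some $K>0$ and all $m,n$}
\end{equation}
forces $S_N=o(b_N)$ almost surely. The answer involves the quantities
\[
v_k=\Big(\sum_{0\le d<2^k}\Phi(d)\Big)^{1/2},\qquad
w_j=\sum_{k=0}^j v_k,\qquad
p_j=\frac{2^jw_j^2}{b_{2^j}^2}\ .
\]
Our counterexamples will satisfy the stronger hypothesis
\begin{equation}\label{StrongHyp}
0\le \E X_mX_n\le\Phi(|m-n|)\qquad\text{for all $m,n$.}
\end{equation}

\begin{Theorem}\label{GenThm}
{\rm(a)} If $\sum_jp_j<\infty$, then every centered sequence satisfying \eqref{Hyp} has $S_N=o(b_N)$ almost surely.

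{\rm(b)} If $\sum_jp_j=\infty$, then some centered sequence satisfying \eqref{StrongHyp} has $\limsup_N|S_N|/b_N=\infty$ almost surely. If also $b_N=o(N)$, this sequence can be chosen with values in $\{-1,1\}$.
\end{Theorem}

Strictly stationary sequences obey a different test. Put $\eps_j=2^{-j/2}w_j$. We always have $w_j\to\infty$, and $\eps_j\to0$ if $\Phi$ tends to zero. In that case, set $\nu_0=0$ and
\[
\nu_{i+1}=\min\big\{j>\nu_i\ \big|\ w_j\ge2w_{\nu_i}\ \text{and}\ \eps_j\le\tfrac12\eps_{\nu_i}\big\},
\qquad
p_i^*=\max_{\nu_i\le j<\nu_{i+1}}p_j\ .
\]

\begin{Theorem}\label{StatThm}
Assume that $\Phi(d)\to0$ as $d\to\infty$.

{\rm(a)} If $\sum_ip_i^*<\infty$, then every centered strictly stationary sequence satisfying \eqref{Hyp} has $S_N=o(b_N)$ almost surely.

{\rm(b)} If $\sum_ip_i^*=\infty$, then some centered, strictly stationary, ergodic sequence with values in $\{-1,1\}$ satisfies \eqref{StrongHyp} and has $\limsup_N|S_N|/b_N=\infty$ almost surely.
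\end{Theorem}

Neither theorem asks for any regularity of $\Phi$ or $b_N$ beyond monotonicity. Here is what they give in concrete cases.

\begin{Corollary}\label{TableCor}
Let $\Phi$ and $\rho_N$ be as in the table below, where the first column describes $\Phi(d)$ for large $d$, up to constant factors, and $L=\log N$. The almost sure estimate $S_N=o\big(\rho_N(\log\log N)^\delta\big)$ holds for all centered sequences of the indicated class satisfying \eqref{Hyp} if and only if $\delta>\frac12$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
\Phi(d)&\rho_N,\ \text{all sequences}&\rho_N,\ \text{strictly stationary sequences}\\ \hline
\text{summable}&N^{1/2}L^{3/2}&N^{1/2}L\\
d^{-1}&N^{1/2}L^{2}&N^{1/2}L^{3/2}\\
d^{-1}e^{(\log d)^\kappa},\ 0<\kappa<1&N^{1/2}e^{L^\kappa/2}L^{2-3\kappa/2}&N^{1/2}e^{L^\kappa/2}L^{3/2-\kappa}\\
d^{-\gamma},\ 0<\gamma<1&N^{1-\gamma/2}L^{1/2}&N^{1-\gamma/2}L^{1/2}\\
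(\log d)^{-\kappa},\ \kappa>0&NL^{(1-\kappa)/2}&NL^{-\kappa/2}
\end{array}
\]
\end{Corollary}

For $\Phi(d)=(1+d)^{-\gamma}$, condition \eqref{Hyp} is the hypothesis of Abdesselam's theorem~\cite{Abdesselam}. Its conclusion is $S_N=O(N^\beta\log N)$ whenever $\max(\frac12,1-\frac\gamma2)<\beta<1$. Theorem~\ref{GenThm} replaces this by the complete list of valid nondecreasing rates. For $b_N=N$, our test reduces to the condition $\sum_d\Phi(d)/d<\infty$ of Lyons~\cite[Corollary 11]{Lyons}.

Some parts of the above are known. Theorem~\ref{GenThm}(a) is a routine consequence of the dyadic chaining of Rademacher and Menshov~\cite{Rademacher,Menshov}, as developed in~\cite{GalK,Serfling,Moricz}; the form we use appears in~\cite[Lemma 2.1]{ErnstS}. For summable $\Phi$, the test in Theorem~\ref{GenThm} becomes $\sum_N(\log N/b_N)^2<\infty$, and its necessity, with uniformly bounded counterexamples, is due to Tandori~\cite{Tandori}. The recent exact criteria of Lee~\cite{Lee} and of Ernst and Schneider~\cite[Section 7]{ErnstS} rest on Tandori's theorem and lead to that same series. For wide sense stationary sequences with specified rates of covariance decay, Gaposhkin obtained estimates that are best possible in that class~\cite{Gaposhkin1,Gaposhkin2}; see also~\cite{Gaposhkin3} and the survey~\cite{Kachurovskii}. In particular, we claim no novelty for the power law entries in the middle column of the table.

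What is new, to our knowledge, is Theorem~\ref{GenThm}(b) for arbitrary nonsummable $\Phi$, and the test of Theorem~\ref{StatThm} in both directions. The first shows that chaining loses nothing for any monotone covariance bound, and that for $b_N=o(N)$ even boundedness of the variables does not help. The second measures how much strict stationarity helps. For example, it saves a factor $\sqrt{\log N}$ at the critical exponent $\gamma=1$, and nothing when $\gamma<1$. The third row of the table describes the transition.

For Theorem~\ref{StatThm}(a), we take from~\cite{Abdesselam} the idea of comparing the sum over a dyadic block with a power of its right endpoint. Stationarity allows the critical power $\frac12$, and the scales are then added in weak $L^2$. The sequence $(\nu_i)$ is the discretization of quasiconcave functions familiar from interpolation theory (see, e.g.,~\cite{Janson}). For the lower bounds, we expand the sequence in the Haar system with orthonormal random coefficients. This fixes the covariance but leaves the joint law free, and we use this freedom to make many scales push the sum in the same direction. The device is a multiscale variant of Menshov's example~\cite{Menshov}, with the Hilbert matrix replaced by a dyadic shift of the kind introduced by Petermichl~\cite{Petermichl}. A related construction for pairwise independent signs is in~\cite{Narayanan}.

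\section{Proof of the upper bounds}

Since $\Phi$ is nonincreasing, $1=v_0\le v_k\le v_{k+1}\le\sqrt2\,v_k$. Hence $w_{j+s}\le w_j\sum_{r=0}^s2^{r/2}$, which gives
\begin{equation}\label{Basic}
j+1\le w_j\le w_{j+1}\le3w_j,\qquad \eps_{j'}\le4\eps_j\quad(j'\ge j),\qquad \eps_j\le4\ .
\end{equation}
In this section we assume \eqref{Hyp} and rescale so that $K=1$. For $k\ge0$ and $i\ge1$, let $D_{k,i}$ be the sum of the $X_n$ over the block $(i-1)2^k<n\le i2^k$. Expanding the square yields
\begin{equation}\label{Var}
\E D_{k,i}^2\le2^{k+1}v_k^2\ .
\end{equation}
The binary expansion of $N$ splits $\{1,\ldots,N\}$ into such blocks, with at most one of each length. Therefore
\begin{equation}\label{Chain}
|S_N|\le\sum_{k:\,2^k\le N}\ \max_{i:\,i2^k\le N}|D_{k,i}|\ .
\end{equation}

\begin{Lemma}\label{MaxLem}
The maximum $M_j=\max_{N\le2^j}|S_N|$ satisfies $\E M_j^2\le2^{j+1}w_j^2$.
\end{Lemma}

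\noindent{\bf Proof:}
By \eqref{Var}, $\E\max_{i\le2^{j-k}}D_{k,i}^2\le2^{j+1}v_k^2$. Apply Minkowski's inequality to \eqref{Chain}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{GenThm}(a):}
Lemma~\ref{MaxLem} and \eqref{Basic} give $\E\sum_jM_{j+1}^2/b_{2^j}^2\le36\sum_jp_j<\infty$. So $M_{j+1}/b_{2^j}\to0$ almost surely, and this ratio bounds $|S_N|/b_N$ for $2^j\le N<2^{j+1}$. \qed

\begin{Lemma}\label{WeakLem}
If $(X_n)$ is strictly stationary, then for all $j\ge0$ and $\lambda>0$,
\[
\PP\Big(\max_{N<2^{j+1}}\frac{|S_N|}{\sqrt N}>\lambda\Big)\le\frac{8w_j^2}{\lambda^2},
\qquad
\PP\Big(\sup_{N\ge2^j}\frac{|S_N|}{N}>\lambda\Big)\le\frac{32\eps_j^2}{\lambda^2}\ .
\]
\end{Lemma}

\noindent{\bf Proof:}
Let $Z_k=\sup_{i\ge1}(i2^k)^{-1/2}|D_{k,i}|$. The law of $D_{k,i}$ does not depend on $i$, so \eqref{Var} gives
\[
\PP(Z_k>x)\le\sum_{i\ge1}\PP\big(D_{k,1}^2>i2^kx^2\big)\le\frac{2v_k^2}{x^2}\ .
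\]
By \eqref{Chain}, the first event in the statement is contained in $F=\{Z_0+\cdots+Z_j>\lambda\}$. Moreover,
\[
\lambda\PP(F)\le\sum_{k=0}^j\E(Z_k\mathbf{1}_F)
\le\sum_{k=0}^j\int_0^\infty\min\Big(\PP(F),\frac{2v_k^2}{x^2}\Big)dx=2w_j\sqrt{2\PP(F)}\ .
\]
This proves the first inequality.

For the second, we use Wiener's dominated ergodic theorem~\cite[\S1.6]{Krengel}: a nonnegative strictly stationary sequence $(Q_i)$ satisfies $\|\sup_n n^{-1}(Q_1+\cdots+Q_n)\|_2\le2\|Q_1\|_2$. Take
\[
Q_i=\max_{N\le2^j}|S_{(i-1)2^j+N}-S_{(i-1)2^j}|,
\]
so that $Q_1=M_j$. If $N\ge2^j$ and $n=\lceil2^{-j}N\rceil$, then $|S_N|\le Q_1+\cdots+Q_n$ and $n\le2^{1-j}N$. Thus $\sup_{N\ge2^j}|S_N|/N$ has $L^2$ norm at most $2^{2-j}\|M_j\|_2\le4\sqrt2\,\eps_j$, and Chebyshev's inequality applies. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{StatThm}(a):}
Fix $\eta>0$ and $i\ge0$. If $\nu_i\le j<\nu_{i+1}$ and $2^j\le N<2^{j+1}$, then
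\[
b_N\sqrt{p_i^*}\ge2^{j/2}w_j=2^j\eps_j\ .
\]
By the definition of $\nu_{i+1}$, each such $j$ satisfies $w_j<2w_{\nu_i}$ or $\eps_j>\eps_{\nu_i}/2$. Let $j'$ be the largest $j$ of the first kind. For $j$ of the first kind, $w_j\ge w_{j'}/2$, so $b_N\ge\sqrt N\,w_{j'}/\sqrt{8p_i^*}$. For $j$ of the second kind, $b_N\ge N\eps_{\nu_i}/(4\sqrt{p_i^*})$. The two inequalities of Lemma~\ref{WeakLem}, used at $j'$ and at $\nu_i$ respectively, give
\[
\PP\big(|S_N|>\eta b_N\ \text{for some}\ 2^{\nu_i}\le N<2^{\nu_{i+1}}\big)\le(64+512)\,\eta^{-2}p_i^*\ .
\]
By the Borel--Cantelli lemma, $\limsup_N|S_N|/b_N\le\eta$ almost surely. Let $\eta\to0$ along a sequence. \qed

\section{Proof of the lower bounds}

A \emph{dyadic tree} will mean a sequence $(\cD_k)_{k\ge0}$ of partitions of $\mathbb{Z}$, where $\cD_k$ consists of intervals of $2^k$ integers and refines $\cD_{k+1}$. Members of $\cD_k$ are \emph{blocks of level $k$}. For a block $I$ of level at least $1$, let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. For a block $I$ of level at least $2$, let $\chi_I$ equal $1$ on the two middle quarters of $I$, $-1$ on the two outer quarters, and $0$ elsewhere.

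Put $\varphi_l=\Phi(2^l-1)$. A \emph{staircase} is a sequence $(t_l)_{l\ge0}$ tending to zero such that, for each $l$, we have $0\le t_l\le\varphi_l$ and either $t_{l+1}=t_l$ or $t_{l+1}\le t_l/2$. Given a staircase, we write
\[
\alpha_l=t_l-t_{l+1},\qquad r_k=\Big(\sum_{l<k}2^l\alpha_l\Big)^{1/2}\quad(k\ge1)\ .
\]

\begin{Lemma}\label{HaarLem}
We have $r_k\le v_k$ and $\sum_{k\ge1}2^{-k/2}r_k\le9$. If the $\xi_I$, indexed by the blocks of level at least $1$, are centered orthonormal random variables, then the sequence
\begin{equation}\label{Haar}
Y_n=\sum_{k\ge1}2^{-k/2}r_k\sum_{I\in\cD_k}\xi_Ih_I(n)
\end{equation}
is centered and satisfies \eqref{StrongHyp}.
\end{Lemma}

\noindent{\bf Proof:}
Summation by parts gives $r_k^2\le t_0+\sum_{1\le l<k}2^{l-1}t_l$. This is at most $v_k^2$ because $2^{l-1}\varphi_l\le\sum_{2^{l-1}\le d<2^l}\Phi(d)$. The successive nonzero $\alpha_l$ are bounded by $1,\frac12,\frac14,\ldots$, so
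\[
\sum_{k\ge1}2^{-k/2}r_k\le\sum_l\alpha_l^{1/2}\sum_{k>l}2^{(l-k)/2}\le(2+\sqrt2)(1+\sqrt2)\le9\ .
\]
In particular, \eqref{Haar} converges in $L^2$. Fix $m,n$, and let $\pi_k$ be $1$ if they lie in the same block of level $k$, and $0$ otherwise. Then $\sum_{I\in\cD_k}h_I(m)h_I(n)=2\pi_{k-1}-\pi_k$, and telescoping gives
\[
\E Y_mY_n=\sum_{l\ge0}\alpha_l\sum_{k>l}2^{l-k}(2\pi_{k-1}-\pi_k)=\sum_{l\ge0}\alpha_l\pi_l\ .
\]
If no block contains both points, this is zero. Otherwise it equals $t_l$, where $l$ is the lowest level of such a block. Since $|m-n|\le2^l-1$, we have $0\le t_l\le\varphi_l\le\Phi(|m-n|)$. \qed

\medskip
We next choose the levels that will cooperate inside a block of level $j\ge2$. With the convention $w_{-1}=0$, let $g_j$ be the least integer $g\ge1$ such that $w_{j-g}\le w_j/2$. Define
\[
\Lambda_j=\{k\in\mathbb{Z}\ |\ j-g_j/4<k\le j\},\qquad R_j=\sum_{k\in\Lambda_j}r_k\ .
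\]
Since $g_j\le j+1$, we have $j\in\Lambda_j\subset\{2,\ldots,j\}$. Leaving out the lower levels is what will keep our variables bounded. The next lemma shows that the remaining levels are enough.

\begin{Lemma}\label{LevelLem}
If $t_l\ge\varphi_l/2$ for all $l<j$, then $w_j\le80R_j+56(2^jt_j)^{1/2}$.
\end{Lemma}

\noindent{\bf Proof:}
Let $1\le k\le j$. Grouping the lags into the intervals $2^l-1\le d<2^{l+1}-1$, we get
\[
v_k^2\le2v_{k-1}^2\le2\sum_{l<k}2^l\varphi_l\le4\sum_{l<k}2^lt_l\ .
\]
Substitute $t_l=t_j+\sum_{l\le s<j}\alpha_s$, and use $2^s\alpha_s\le r_{s+1}^2$ for $s\ge k$. This gives
\[
\sum_{l<k}2^lt_l\le2^kt_j+\sum_{s<j}2^{\min(s+1,k)}\alpha_s\le2^kt_j+2\sum_{s=k}^j2^{k-s}r_s^2\ .
\]
Hence $v_k\le2(2^kt_j)^{1/2}+\sqrt8\sum_{s=k}^j2^{(k-s)/2}r_s$. As $\sum_{s\ge0}2^{-s/2}<\frac72$, it follows that
\[
\sum_{k\in\Lambda_j}v_k\le7(2^jt_j)^{1/2}+10R_j\ .
\]
On the other hand, $\Lambda_j$ consists of the top $\lceil g_j/4\rceil$ of the $g_j$ levels in $(j-g_j,j]$, and $v_k$ is nondecreasing. So the left side is at least $(w_j-w_{j-g_j})/4\ge w_j/8$. \qed

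\medskip
Let $J$ be a block of level $j\ge2$, and let $0<q\le1$. Take three independent random variables: a fair sign $\sigma$, a variable $\theta\in\{0,1\}$ with mean $q$, and a uniform point $U$ of $J$. A \emph{pulse of intensity $q$ on $J$} is the family of coefficients
\[
\xi_I=\sigma\theta\,q^{-1/2}2^{(j-k)/2}\chi_I(U),\qquad k\in\Lambda_j,\quad I\in\cD_k,\quad I\subset J\ .
\]
Its contribution to \eqref{Haar} vanishes outside $J$ and equals
\[
W_n=\sigma\theta\,q^{-1/2}2^{j/2}\sum_{k\in\Lambda_j}2^{-k}r_k\sum_{I\in\cD_k,\,I\subset J}\chi_I(U)h_I(n)\ .
\]

\begin{Lemma}\label{PulseLem}
The coefficients of a pulse are centered and orthonormal, and
\[
|W_n|\le a(j,q):=3q^{-1/2}\,2^{-g_j/4}\,\eps_{j-g_j+1}\ .
\]
There is an event determined by $(\theta,U)$, of probability at least $q/8$, on which
\begin{equation}\label{Height}
\Big|\sum_{n\in J,\,n\le U}W_n\Big|\ge\frac1{16}\,q^{-1/2}2^{j/2}R_j\ .
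\end{equation}
\end{Lemma}

\noindent{\bf Proof:}
Clearly $\E\xi_I=0$ and $\E\xi_I^2=1$, and disjoint blocks give orthogonal coefficients. If $I'\subsetneq I$, then on each half of $I'$ the function $\chi_I$ is constant and $\chi_{I'}$ sums to zero. Hence $\E\xi_I\xi_{I'}=0$.

Since $R_j\le w_j$ and $k>j-g_j/4$ on $\Lambda_j$, we have $|W_n|\le q^{-1/2}2^{g_j/4}\eps_j$. The minimality of $g_j$ gives $w_j<2w_{j-g_j+1}$, so $\eps_j\le3\cdot2^{-g_j/2}\eps_{j-g_j+1}$. This proves the bound on $|W_n|$.

For $I\in\cD_k$, the tent function $H_I(u)=\sum_{n\le u}h_I(n)$ lies between $0$ and $2^{k-1}$. On each half of $I$, its sum over the middle quarter exceeds its sum over the outer quarter by $(2^{k-2})^2$. Thus $\sum_u\chi_I(u)H_I(u)=4^k/8$. The sum in \eqref{Height} equals $\sigma\theta q^{-1/2}2^{j/2}G$, where
\[
G=\sum_{k\in\Lambda_j}2^{-k}r_k\sum_{I\in\cD_k,\,I\subset J}\chi_I(U)H_I(U)\ .
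\]
By the preceding remarks, $|G|\le R_j/2$ and $\E G=R_j/8$. Therefore $\PP(G\ge R_j/16)\ge\frac18$, and the event $\{\theta=1,\ G\ge R_j/16\}$ has the required properties. \qed

\medskip
The other terms of \eqref{Haar} cannot systematically cancel a pulse. Indeed, if $\sigma$ is a fair sign independent of a pair $(A,B)$, then
\begin{equation}\label{Flip}
\PP\big(|\sigma A+B|\ge|A|\ \big|\ A,B\big)\ge\tfrac12\ .
\end{equation}
In both constructions we will choose a set $\cJ\subset\{2,3,\ldots\}$ and intensities $q_j\in(0,1]$ with
\begin{equation}\label{Intens}
\sum_{j\in\cJ}q_j=\infty,\qquad q_j=o(p_{j+1})\quad(j\to\infty,\ j\in\cJ)\ .
\end{equation}
We will use the following standard fact. For every divergent series $\sum x_i$ of positive terms, there is a divergent series whose terms lie in $(0,1]$ and are $o(x_i)$. For instance, divide $\min(1,x_i)$ by $1+\sum_{s\le i}\min(1,x_s)$.

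\begin{Lemma}\label{RoundLem}
Assume \eqref{Intens} and put $y_j=q_j^{-1/2}2^{j/2}w_j$. Let $(Y_n)$ be centered and satisfy \eqref{StrongHyp}, and consider the event
\begin{equation}\label{Target}
\limsup_{j\to\infty,\ j\in\cJ}\ \frac1{y_j}\max_{N\le2^{j+1}}|Y_1+\cdots+Y_N|>0\ .
\end{equation}
On this event, $\limsup_N|Y_1+\cdots+Y_N|/b_N=\infty$.

Suppose also that $|Y_n|\le C$ for all $n$, with a constant $C\ge1$. Take uniform variables $V_n$ on $[-1,1]$, independent of each other and of $(Y_n)$. Set $X_n=1$ if $V_n\le Y_n/C$, and $X_n=-1$ otherwise. Then $(X_n)$ is centered, satisfies \eqref{StrongHyp}, and has $\limsup_N|S_N|/b_N=\infty$ almost surely on the event \eqref{Target}.
\end{Lemma}

\noindent{\bf Proof:}
By \eqref{Basic}, $y_j^2/b_{2^{j+1}}^2\ge p_{j+1}/(18q_j)\to\infty$ along $\cJ$. As $b_N$ is nondecreasing, the first assertion follows.

Given $(Y_n)$, the $X_n$ are independent with means $Y_n/C$. Hence $\E X_n=0$ and $\E X_mX_n=C^{-2}\E Y_mY_n$ for $m\ne n$, while $\E X_n^2=1=\Phi(0)$. Since $\sum_{n\ge2}1/(n\log^2n)<\infty$, Kolmogorov's criterion, applied conditionally, gives
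\[
\sum_{n\le N}(X_n-Y_n/C)=o(\sqrt N\log N)\qquad\text{almost surely.}
\]
But $y_j\ge2^{j/2}(j+1)$, so \eqref{Target} passes from $(Y_n)$ to $(X_n)$. \qed

\medskip
Below, $\tilde\varphi_l$ denotes the largest element of $\{0\}\cup\{1,\frac12,\frac14,\ldots\}$ not exceeding $\varphi_l$. Note that $\tilde\varphi_l\ge\varphi_l/2$.

\medskip
\noindent{\bf Proof of Theorem \ref{GenThm}(b):}
Choose $q_j\in(0,1]$, for $j\ge0$, with $\sum q_j=\infty$ and $q_j=o(p_{j+1})$. If $b_N$ is not $o(N)$, take $\cJ=\{2,3,\ldots\}$.

If $b_N=o(N)$, we choose more carefully. In this case $\eps_j^2=o(p_{j+1})$, because $p_{j+1}\ge\frac12\eps_j^2(2^{j+1}/b_{2^{j+1}})^2$. Since $\eps_j\le4$, we may replace $q_j$ by $\max(q_j,\eps_j^2/16)$. The map $j\mapsto(g_j,\,j-g_j+1)$ is injective, so for every $n$,
\[
\sum_{j=2}^nq_j\,a(j,q_j)^2=9\sum_{j=2}^n2^{-g_j/2}\eps_{j-g_j+1}^2
\le9\sum_{g\ge1}2^{-g/2}\sum_{k=0}^n\eps_k^2\le350\sum_{k=0}^nq_k\ .
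\]
Thus the indices with $a(j,q_j)>30$ carry less than half of each partial sum of $\sum q_j$. Consequently $\cJ=\{j\ge2\ |\ a(j,q_j)\le30\}$ satisfies \eqref{Intens}.

For each $j\in\cJ$, use the tree with blocks $((i-1)2^k,i2^k]$ and the staircase given by $t_l=\tilde\varphi_l$ for $l<j$ and $t_l=0$ for $l\ge j$. Lemma~\ref{LevelLem} gives $R_j\ge w_j/80$. Put a pulse of intensity $q_j$ on $J_j=(2^j,2^{j+1}]$, and let all other coefficients be fair signs, independent of each other and of the pulse. Define $Y_n$ by \eqref{Haar} for $n\in J_j$ only. Do this independently for the different $j\in\cJ$, and set $Y_n=0$ at all remaining $n$.

By Lemmas~\ref{HaarLem} and~\ref{PulseLem}, $(Y_n)$ is centered and satisfies \eqref{StrongHyp}. When $b_N=o(N)$, they also give $|Y_n|\le9+30$. By \eqref{Height} and \eqref{Flip}, with probability at least $q_j/16$ the sum of the $Y_n$ over some initial segment of $J_j$ has absolute value at least $y_j/1280$. These events are independent, so almost surely infinitely many of them occur. Such a sum is the difference of two partial sums with indices at most $2^{j+1}$. Hence \eqref{Target} holds almost surely, and Lemma~\ref{RoundLem} finishes the proof. \qed

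\medskip
In the stationary case, pulses of all sizes must be present along the whole line. They therefore have to use disjoint sets of levels and share one staircase.

\medskip
\noindent{\bf Proof of Theorem \ref{StatThm}(b):}
\emph{Choice of levels.} For $i\ge3$, pick $j_i$ with $\nu_i\le j_i+1<\nu_{i+1}$ and $p_{j_i+1}=p_i^*$. Then $2\le\nu_{i-1}\le j_i<\nu_{i+1}$. Choose $q_i'\in(0,1]$ with $q_i'=o(p_i^*)$ and $\sum q_i'=\infty$. Discard the $i$ with $q_i'<i^{-2}$. Among the others, keep one residue class modulo $16$ on which the series still diverges. Let $\cJ$ be the set of the corresponding $j_i$, which are distinct, and put $q_{j_i}=q_i'$. Then \eqref{Intens} holds.

If $j=j_i<j'$ both belong to $\cJ$, then $j<\nu_{i+1}$ and $j'\ge\nu_{i+15}$. By \eqref{Basic} and the definition of $(\nu_i)$,
\begin{equation}\label{Sep}
w_{j'}\ge2^{14}w_j,\qquad \eps_{j'}\le4\cdot2^{-14}\eps_{\nu_{i+1}}\le2^{-10}\eps_j\ .
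\end{equation}
The first inequality gives $j'-g_{j'}\ge j$, so the sets $\Lambda_j$, $j\in\cJ$, are disjoint. Next, for $j=j_i\in\cJ$ we have $w_{\nu_{i-2}}\le w_j/2$. Hence $j-g_j\ge\nu_{i-2}$ and $\eps_{j-g_j+1}\le4\eps_{\nu_{i-2}}\le2^{4-i}$. It follows that
\begin{equation}\label{Amp}
\sum_{j\in\cJ}a(j,q_j)\le\sum_{i\ge1}48\,i\,2^{-i}=96\ .
\end{equation}

\emph{Choice of the staircase.} After shrinking $\cJ$ while keeping \eqref{Intens}, we may assume that the inequality $\varphi_j\le(\eps_j/112)^2$ holds either for all $j\in\cJ$ or for none.

In the first case take $t_l=\tilde\varphi_l$, which is a staircase since $\Phi$ tends to zero. For $j\in\cJ$ we have $56(2^jt_j)^{1/2}\le w_j/2$, so Lemma~\ref{LevelLem} gives $R_j\ge w_j/160$.

In the second case take $t_l=\varphi_j$, where $j$ is the least element of $\cJ$ with $j>l$. For $j<j'$ in $\cJ$, \eqref{Sep} gives
\[
\varphi_{j'}\le2^{-j'}v_{j'}^2\le\eps_{j'}^2\le2^{-20}\,112^2\,\varphi_j\le\varphi_j/2\ .
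\]
So $(t_l)$ is a staircase, and $\alpha_{j-1}\ge\varphi_j/2$ for $j\in\cJ$. Therefore $R_j^2\ge r_j^2\ge2^{j-2}\varphi_j\ge(w_j/224)^2$. In both cases,
\begin{equation}\label{Rlarge}
R_j\ge w_j/224\qquad(j\in\cJ)\ .
\end{equation}

\emph{The stationary sequence.} Let $\tau$ be a Haar distributed $2$-adic integer. It defines a random dyadic tree, whose blocks of level $k$ begin at the integers $n$ with $n+\tau\equiv0\pmod{2^k}$. Let $\zeta=(\zeta_{n,k})_{n\in\mathbb{Z},\,k\ge0}$ be an array of independent uniform variables on $[-1,1]$, independent of $\tau$.

For every $j\in\cJ$ and every $J\in\cD_j$, put on $J$ a pulse of intensity $q_j$. Its data $(\sigma,\theta,U-\min J)$ are obtained from $\zeta_{\min J,\,j}$ by a measurable map depending only on $j$. For a block $I$ whose level $k\ge1$ lies in no $\Lambda_j$ with $j\in\cJ$, let $\xi_I$ be the sign of $\zeta_{\min I,\,k}$. Every coefficient is defined exactly once, and no entry of $\zeta$ is used twice. So, given $\tau$, the coefficients are centered and orthonormal.

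Define $Y_n$ by \eqref{Haar}. Applying Lemma~\ref{HaarLem} conditionally on $\tau$ shows that $(Y_n)$ is centered and satisfies \eqref{StrongHyp}. By Lemma~\ref{HaarLem} and \eqref{Amp}, the series converges absolutely and $|Y_n|\le9+96$. Let $(X_n)$ be the sequence of signs given by Lemma~\ref{RoundLem} with $V_n=\zeta_{n,0}$. By construction $X_{n+1}=X_n\circ T$, where
\[
T\big(\tau,(\zeta_{n,k})\big)=\big(\tau+1,(\zeta_{n+1,k})\big)\ .
\]
The map $T$ is the product of an ergodic rotation and a Bernoulli shift, so it preserves the measure and is ergodic. Thus $(X_n)$ is strictly stationary and ergodic.

\emph{Large partial sums.} For $j\in\cJ$, let $J_j$ be the block of level $j$ containing $2^j$. It is a subset of $\{1,\ldots,2^{j+1}\}$. Let $(\sigma_j,\theta_j,U_j)$ be the data of its pulse, and let $E_j$ be the event provided by Lemma~\ref{PulseLem}. Given $\tau$, the $E_j$ are independent with probabilities at least $q_j/8$. So almost surely infinitely many of them occur.

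Now condition on $\tau$ and on all the pairs $(\theta_j,U_j)$. This determines which $E_j$ occur. Each $\sigma_j$ is still a fair sign, independent of all coefficients outside its own pulse. For every $j$ such that $E_j$ occurs, \eqref{Height}, \eqref{Flip} and \eqref{Rlarge} show that the event
\[
F_j=\Big\{\Big|\sum_{n\in J_j,\,n\le U_j}Y_n\Big|\ge\frac{y_j}{16\cdot224}\Big\}
\]
has conditional probability at least $\frac12$. By the reverse Fatou lemma, infinitely many $F_j$ occur with conditional probability at least $\frac12$. Hence \eqref{Target} has probability at least $\frac12$, and by Lemma~\ref{RoundLem} so does the event $\{\limsup_N|S_N|/b_N=\infty\}$. This event is $T$-invariant, because $|S_N\circ T-S_N|\le2$ and $b_N\ge b_1>0$. By ergodicity it has probability one. \qed

\section{Proof of the corollary}

Each sequence $\rho_N(\log\log N)^\delta$ is eventually positive and increasing, so we may take it as $b_N$ after changing finitely many terms. Comparing sums with integrals shows that, in the five rows, $w_j$ is respectively of order
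\[
j,\qquad j^{3/2},\qquad j^{3(1-\kappa)/2}e^{(j\log2)^\kappa/2},\qquad 2^{(1-\gamma)j/2},\qquad 2^{j/2}j^{-\kappa/2}\ .
\]
Throughout the middle column this gives $p_j\asymp j^{-1}(\log j)^{-2\delta}$. These terms are summable exactly when $\delta>\frac12$, and Theorem~\ref{GenThm} applies.

In the first four rows there is an $s$ with $\eps_{j+s}\le\eps_j/8$ for all large $j$. By \eqref{Basic}, for large $i$ the index $\nu_{i+1}$ then comes at most $s$ steps after the first $j$ with $w_j\ge2w_{\nu_i}$. So $w_{\nu_{i+1}}/w_{\nu_i}$ is bounded, and $\log w_{\nu_i}\asymp i$. In the last row, $w_j$ doubles within a bounded number of steps and $\eps_{j+1}\ge\eps_j/\sqrt2$. By \eqref{Basic}, $\nu_{i+1}$ then comes at most a bounded number of steps after the first $j>\nu_i$ with $\eps_j\le\eps_{\nu_i}/8$. So $\eps_{\nu_i}/\eps_{\nu_{i+1}}$ is bounded, and $\log(1/\eps_{\nu_i})\asymp i$.

Therefore, for $\nu_i\le j<\nu_{i+1}$, we have $i\asymp\log j$ in rows 1, 2 and 5, while $i\asymp j^\kappa$ in row 3 and $i\asymp j$ in row 4. For the last column this yields $p_i^*\asymp i^{-2\delta}$ in rows 1, 2 and 5, and $p_i^*\asymp i^{-1}(\log i)^{-2\delta}$ in rows 3 and 4. In every case $\sum_ip_i^*$ converges exactly when $\delta>\frac12$, and Theorem~\ref{StatThm} applies. \qed

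\end{document}
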